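# The Number of Outcomes Matters: The Exact Price of Environment Recognition in World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model that adapts by environment recognition (ER) predicts with a mixture of $n$ memorized environments, using weights that may depend on both the context and the current query. Wang et al. (2026) bound its error in an unseen environment in terms of the best matching error (BME). We ask for the smallest coefficient of the BME that such a model can guarantee when the context length does not grow with the number of queries. There are three results. (1) For every error norm, this coefficient is one plus a geometric constant of the norm, and it is attained along arbitrary trajectories. (2) For total variation, we compute it for every $n$ and every number $k$ of outcomes. For large $n$ and $k=2,3,4,5$ it is $2,\ 2,\ 15/7,\ 9/4$, and for $k\ge6$ it is $3-1/\lfloor k/2\rfloor-1/\lceil k/2\rceil$. It is below the optimal factor $3-2/n$ of ordinary mixtures exactly when $n\ge3$ and $k<2n$. (3) For even $k$, the advantage shrinks exponentially with the rollout horizon.

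## 1 Introduction

A world model placed in a new environment has to adapt from its context. Wang et al. (2026) separate two ways of doing so. Environment learning (EL) estimates the dynamics from the context alone, and needs a context that grows with the number of state-action pairs. Environment recognition (ER) reweights the models memorized during training. It needs much less context, but leaves a residual error governed by the distance to the nearest memorized model, the best matching error (BME).

How large must the residual be, as a multiple of the BME? Hypothesis selection supplies two reference values. An unrestricted predictor can guarantee $2\cdot\mathrm{BME}$, a mixture of $n$ models with fixed weights can guarantee $(3-2/n)\cdot\mathrm{BME}$, and neither factor can be improved. The recognizer of Wang et al. lies between these classes, because it may choose new weights at each query. To our knowledge, the value of this freedom has not been determined.

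We determine it exactly. It depends on the number $k$ of possible next observations, which does not appear in the ER bound of Wang et al. With at most three outcomes, recognition matches unrestricted prediction. With four outcomes and at least three memorized environments, its coefficient is $15/7$. From $k=2n$ on, reading the query gives no worst-case benefit. The main work is an extremal problem for the total-variation norm, whose solution also gives the largest projection constant of a hyperplane in that norm.

## 2 Related Work

### 2.1 In-Context Recognition and Hypothesis Selection

ER builds on the Bayesian view of in-context learning (Xie et al., 2022) and on the distinction between task recognition and task learning (Pan et al., 2023). Formally, it is a gated mixture of frozen experts (Jacobs et al., 1991).

For $n$ unconditional distributions, the optimal factors in total variation are known. Selecting one candidate gives $3$ (Yatracos, 1985; Bousquet et al., 2019). Mixing candidates gives $3-2/n$ (Aamand et al., 2026a; Mahalanabis and Štefankovič, 2008, for $n=2$). Unrestricted outputs give $2$ (Chan et al., 2014; Bousquet et al., 2019). Kale et al. (2026) and Aamand et al. (2026b) attain the factor $2$ with optimal sample size by multiplicative weights.

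We borrow two ideas from this literature. The first stage of our recognizer is a sequential, conditional form of that multiplicative-weights method. Our lower bound hides the best environment behind rare spikes, as do the constructions of Bousquet et al. (2019) and Aamand et al. (2026a).

### 2.2 Convex Hulls and Projection Constants

Outside planes and inner-product spaces, the best center of a set can lie outside its convex hull (Klee, 1960). Amir and Franchetti (1984) relate the loss from staying in the hull to projections onto hyperplanes. Bohnenblust (1938) bounds hyperplane projection constants by $2-2/d$ in dimension $d$, and Kobos (2015) characterizes equality. Blatter and Cheney (1974) compute them for $\ell_1$.

Our space is the zero-sum subspace of $\ell_1^k$, and we need hyperplanes inside that subspace. For $k\ge3$, Bohnenblust's bound combined with our reduction gives the coefficient $3-2/\min(n,k-1)$. The true value is strictly smaller whenever $n\ge3$ and $4\le k<2n$.

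## 3 Methodologies

Let $Q$ be a finite set of queries, such as state-action pairs, and let $O$ be a set of $k\ge2$ outcomes. An environment is a map $p:Q\to\Delta(O)$. Differences of predictions lie in
$$X_k=\Big\{x\in\mathbb R^k:\sum_l x_l=0\Big\},\qquad \|x\|=\tfrac12\sum_l|x_l|,$$
so $\|p(q)-p'(q)\|$ is a total-variation distance. We write $\delta_l$ for the point mass at $l$, and $\|\cdot\|_*$ for the dual norm.

The model has memorized a library $p_1,\dots,p_n$, where $n\ge2$ and repetitions are allowed. It is deployed in an arbitrary unknown environment $p_0$. Unless stated otherwise, the context $C_T=(q_t,o_t)_{t\le T}$ has independent queries $q_t\sim\mu$ and outcomes $o_t\sim p_0(q_t)$. Put
$$d(p,p')=\mathbb E_{q\sim\mu}\|p(q)-p'(q)\|,\qquad \mathrm{BME}=\min_{1\le e\le n}d(p_e,p_0).$$

### 3.1 Environment Recognition (ER)

A *recognizer* is a possibly randomized rule, which may know $\mu$ and the library, of the form
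$$\hat p(q)=\sum_{e=1}^n\pi(e\mid q,C_T)\,p_e(q),\qquad \pi(\cdot\mid q,C_T)\in\Delta([n]).\tag{1}$$
This is the ER decomposition of Wang et al. We call a recognizer *query-blind* if $\pi$ does not depend on $q$.

A coefficient $c$ is *achievable* if there is a sequence $\epsilon_T\to0$ such that, for every $Q$, $\mu$ and library, some recognizer satisfies
$$\mathbb E\,d(\hat p,p_0)\le c\cdot\mathrm{BME}+\epsilon_T\qquad\text{for all }p_0\text{ and }T.$$
The sequence may depend on $n$ and $k$, but not on $Q$. This excludes learning each query separately, as EL does.

### 3.2 The Hull Constant

For a finite-dimensional normed space $X$, define
$$\gamma_n(X)=\sup_{x_1,\dots,x_n\ne0}\ \min_{z\in\operatorname{conv}\{x_1,\dots,x_n\}}\ \max_e\frac{\|z-x_e\|}{\|x_e\|}.\tag{2}$$
Taking $x_2=-x_1$ shows that $\gamma_n\ge1$. By translation, any point can be replaced by a mixture of $n$ given points while multiplying its distance to each of them by at most $\gamma_n$.

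### 3.3 Theoretical Analyses of ER

Define
$$\beta(n,k)=\begin{cases}n/2,&k\ge2n,\\ k/4,&k<2n,\ k\text{ even},\\ (k-1/\ell)/4,&k<2n,\ k\text{ odd, where }\ell=\min(k,\,2n-k+2),\end{cases}$$
and
$$\sigma=\min_{s>1}\Big\{s-\tfrac12+\sqrt{s^2+s}+\frac1{s-1}\Big\}\approx4.771.$$

**Theorem 1.** *The least achievable coefficient is*
$$c(n,k)=\begin{cases}2,&n=2\text{ or }k\le3,\\ 15/7,&n\ge3,\ k=4,\\ 2+1/\sigma,&n=3,\ k=5,\\ 9/4,&n\ge4,\ k=5,\\ 3-1/\beta(n,k),&n\ge3,\ k\ge6.\end{cases}$$
*More precisely, the following hold with $c=c(n,k)$.*

*(a) Some recognizer satisfies $\mathbb E\,d(\hat p,p_0)\le c\cdot\mathrm{BME}+3\sqrt{\log n/T}$.*

*(b) Suppose each $q_t$ is chosen arbitrarily from the past, and $o_t$ has law $p_0(q_t)$ given the past and $q_t$. There are recognizers $\hat p_t$, using only $C_{t-1}$, such that with probability at least $1-\delta$,*
$$\frac1T\sum_{t\le T}\|\hat p_t(q_t)-p_0(q_t)\|\le c\min_e\frac1T\sum_{t\le T}\|p_e(q_t)-p_0(q_t)\|+5\sqrt{\frac{\log(n/\delta)}T}.$$

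*(c) For every $0\le c'<c$ there are $\kappa>0$ and a query-independent library with the following property. If $\mu$ is uniform and $|Q|\ge T^2/\kappa$, then every recognizer has an environment $p_0$ with $\mathbb E\,d(\hat p,p_0)\ge c'\cdot\mathrm{BME}+\kappa$. This remains true if the weights may be negative, provided they sum to one and the prediction is a distribution.*

| | $k\le3$ | $k=4$ | $k=5$ | $k=6$ | $k=7$ | $k=8$ | $k=9$ | query-blind, any $k$ |
|---|---|---|---|---|---|---|---|---|
| $n=3$ | 2 | 15/7 | ≈ 2.2096 | 7/3 | 7/3 | 7/3 | 7/3 | 7/3 |
| $n=4$ | 2 | 15/7 | 9/4 | 7/3 | 12/5 | 5/2 | 5/2 | 5/2 |
| $n=5$ | 2 | 15/7 | 9/4 | 7/3 | 41/17 | 5/2 | 33/13 | 13/5 |
| $n\to\infty$ | 2 | 15/7 | 9/4 | 7/3 | 29/12 | 5/2 | 51/20 | 3 |

*Table 1: The optimal coefficient of the BME.*

Theorem 1 follows from the next two statements.

**Theorem 2.** *Let $X$ be the zero-sum subspace of $\mathbb R^k$ with any norm such that $\|\delta_i-\delta_j\|\le1$ for all $i,j$. If errors are measured in this norm, then (a), (b) and (c) hold with $c=1+\gamma_n(X)$.*

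**Theorem 3.** *We have $\gamma_n(X_k)=c(n,k)-1$. Consequently, the maximum over hyperplanes $Y\subset X_k$ of the least norm of a projection from $X_k$ onto $Y$ is $8/7$ for $k=4$, is $5/4$ for $k=5$, and is $2-1/\lfloor k/2\rfloor-1/\lceil k/2\rceil$ for $k\ge6$.*

Section 4 gives the extremal examples, and the remaining proofs are in the appendices. We draw four conclusions.

(1) **Reading the query helps exactly when $n\ge3$ and $k<2n$.** Query-blind recognizers have optimal coefficient $3-2/n$ for every $k\ge2$ (Appendix C). Their coefficient therefore tends to $3$ as the library grows, whereas $c(n,k)$ is constant for $n\ge k-1$.

(2) **Recognition first loses to unrestricted prediction at four outcomes.** Unrestricted predictors have optimal coefficient $2$ for all $n$ and $k$ (Appendix A). For a Euclidean error norm, recognition never loses: nearest-point projection onto the convex hull gives $\gamma_n=1$.

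(3) **The coefficient cannot be one.** The ER bound in Theorem 1 of Wang et al. has coefficient one, and an additive term that depends only on $n$, $T$ and a non-uniformity parameter. That parameter takes its smallest value on query-independent libraries. By (c), the bound cannot hold for all unseen environments if total variation is averaged over queries. The obstruction below $2$ is the known one from hypothesis selection.

(4) **Rollouts remove the advantage.** Suppose each query is followed by $H$ observations, so that environments map $Q$ to $\Delta(O^H)$ and errors are measured on whole sequences. A *stepwise recognizer* draws each observation from a mixture of the library's conditional laws. Its weights may depend on the context, the query and the prefix generated so far.

**Corollary 4.** *If $k$ is even and $k^H\ge6$, the least coefficient achievable by stepwise recognizers is $3-2/\min(n,k^H/2)$.*

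### 3.4 An Optimal Recognizer

Let $\gamma=\gamma_n(X)$ and $\xi=\sqrt{2\log n/T}$. The recognizer keeps normalized weights $\lambda_{t,e}\propto\exp(\xi\sum_{s<t}G_{s,e})$. At time $t$ it treats a query $q$ as follows.

1. **Median.** Take a saddle point $(r,\varphi_1,\dots,\varphi_n)$ of $\sum_e\lambda_{t,e}\,\varphi_e(r-p_e(q))$, minimizing over $r\in\Delta(O)$ and maximizing over $\|\varphi_e\|_*\le1$.
2. **Gate.** Output a mixture $\hat p_t(q)$ of the $p_e(q)$ such that $\|\hat p_t(q)-p_e(q)\|\le\gamma\|r-p_e(q)\|$ for every $e$. One exists by (2), or trivially if $r$ equals some $p_e(q)$.
3. **Update.** At $q=q_t$, after seeing $o_t$, set $G_{t,e}=\varphi_e(r-\delta_{o_t})$.

For part (a), output $\hat p=\frac1T\sum_t\hat p_t$, which again has the form (1). In total variation, the first two steps are linear programs of size polynomial in $n$ and $k$.

## 4 Extremal Libraries

Let $\rho>0$. A *$\rho$-certificate* in $X$ is a nonempty finite family of triples $(u_e,\varphi_e,w_e)$, with $\|u_e\|\le1$, $\|\varphi_e\|_*\le1$ and $w_e>0$, such that
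$$f:=-\sum_ew_e\varphi_e,\qquad g_e:=f(u_e)>0,\qquad \sum_e\frac{w_e\,(1+\rho-\varphi_e(u_e))}{g_e}\le1.\tag{3}$$
These conditions are invariant under scaling $w$. Put $x_e=u_e/g_e$, so that $f(x_e)=1$. Every $z$ with $f(z)=1$ satisfies
$$\sum_ew_e\|x_e-z\|\ge\sum_ew_e\varphi_e(x_e)+1\ge(1+\rho)\sum_e\frac{w_e}{g_e}\ge(1+\rho)\sum_ew_e\|x_e\|.\tag{4}$$
Hence a certificate with at most $n$ triples proves $\gamma_n\ge1+\rho$.

In $X_k$, we call $\delta_i-\delta_j$ the *edge* $i\to j$, with tail $i$ and head $j$. The unit ball is the convex hull of the edges. The dual ball consists of the functionals represented by vectors in $[-\frac12,\frac12]^k$. All examples below have $\varphi_e(u_e)=1$, so (3) holds with $\rho=1/\sum_e(w_e/g_e)$.

### 4.1 Four and Five Outcomes

| $(n,k)$ | edges $u_e$ | vectors $2\varphi_e$ | $w$ | $g$ |
|---|---|---|---|---|
| $(3,4)$ | $1\to2$, $2\to3$, $3\to4$ | $(+,-,+,+)$, $(-,+,-,+)$, $(-,-,+,-)$ | $(2,3,2)/7$ | all $1/7$ |
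| $(4,5)$ | $1\to3$, $2\to3$, $3\to4$, $3\to5$ | $(+,-,-,+,+)$, $(-,+,-,+,+)$, $(-,-,+,-,+)$, $(-,-,+,+,-)$ | all $1/4$ | all $1/4$ |
| $(3,5)$ | $1\to2$, $2\to3$, $4\to5$ | $(+,-,+,-,+)$, $(-,+,-,-,+)$, $(-,-,+,+,-)$ | $(\frac{s-y}2,\frac{s+y}2,1)$ | $(y,\,1-y,\,s-1)$ |

*Table 2: The exceptional certificates. Signs stand for $\pm1$. In the last row, $s>1$ and $0<y<1$.*

The first two rows give $\rho=1/7$ and $\rho=1/4$. The third gives $\rho=1/F(s,y)$, where
$$F(s,y)=\frac{s-y}{2y}+\frac{s+y}{2(1-y)}+\frac1{s-1}=\frac s{2y}+\frac{s+1}{2(1-y)}-1+\frac1{s-1}.\tag{5}$$
The first two terms on the right have minimum $(\sqrt s+\sqrt{s+1})^2/2$ over $y$. Thus $\min F=\sigma$.

**The smallest example.** In the first row, three environments each move mass $\epsilon$ between two neighboring outcomes of the uniform law. The uniform law is at distance $\epsilon$ from all three. The best mixture has weights $(2,3,2)/7$ and is at distance $8\epsilon/7$ from each.

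### 4.2 Six or More Outcomes

Let $n\ge3$, $k\ge6$ and $\beta=\beta(n,k)>1$. In the three cases defining $\beta$, choose disjoint blocks of outcomes as follows:

- $n$ pairs;
- $k/2$ pairs;
- one block of size $\ell$, together with $(k-\ell)/2$ pairs.

Split a block of size $v$ into $a=\lfloor v/2\rfloor$ tails and $b=\lceil v/2\rceil$ heads. In each case, $\sum ab/v=\beta$ and $\sum(v-1)\le n$.

For each block, take an interval of length $ab/(v\beta)$. Divide it once into $a$ equal pieces indexed by the tails, and once into $b$ equal pieces indexed by the heads. Each overlap of positive length defines an edge, whose weight is that length. This gives at most $v-1$ edges per block, and the weights of all edges sum to one.

Let $\varphi_e$ be $-\frac12$ on all tails, $+\frac12$ on all heads and zero elsewhere, except that the signs are reversed at the two ends of $e$. Then $f$ equals $\frac12-\frac b{v\beta}$ at a tail and $-\frac12+\frac a{v\beta}$ at a head. Every $g_e$ is therefore $1-1/\beta$, and $\rho=1-1/\beta$.

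Together with $\gamma_n\ge1$, these examples prove $\gamma_n(X_k)\ge c(n,k)-1$ in all cases.

## 5 Conclusions and Limitations

**Conclusions.** The worst-case price of environment recognition is set by the cost of moving a prediction into the convex hull of the memorized ones. In total variation, we have computed it for every library size and every number of outcomes.

**Limitations.** The results concern the best recognizer in the worst environment. They do not say which recognizer a trained network implements, and we report no experiments. The lower bound covers contexts up to order $\sqrt{|Q|}$, and we do not claim that this range is sharp. Corollary 4 leaves out odd $k$ and the case $k=H=2$.

## A Proof of Theorem 2

Choosing the shortest $x_e$ as $z$ in (2) shows that $\gamma\le2$.

**Proof of (a) and (b).** Use the recognizer of Section 3.4, with all predictions evaluated at $q_t$. Since every $\lambda_{t,e}$ is positive, the saddle-point conditions give
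$$\varphi_e(r-p_e)=\|r-p_e\|\ \text{ for all }e,\qquad \sum_e\lambda_{t,e}\,\varphi_e(r-\delta_o)\le0\ \text{ for all }o.$$
Also $|G_{t,e}|\le1$. Hoeffding's lemma yields $\sum_e\lambda_{t,e}\exp(\xi G_{t,e})\le\exp(\xi^2/2)$. Multiplying over $t$ gives $\sum_e\exp(\xi\sum_tG_{t,e})\le n\exp(T\xi^2/2)$. Hence, for every $e$,
$$\sum_tG_{t,e}\le\sqrt{2T\log n}.\tag{6}$$

Let $\bar G_{t,e}$ be the mean of $G_{t,e}$ given the past and $q_t$. Then
$$\bar G_{t,e}=\varphi_e(r-p_0)\ge\|r-p_e\|-\|p_0-p_e\|.$$
The gate step and the triangle inequality now give
$$\|\hat p_t-p_0\|\le\gamma\|r-p_e\|+\|p_e-p_0\|\le(1+\gamma)\|p_e-p_0\|+\gamma\bar G_{t,e}.\tag{7}$$

Conditionally, $G_{t,e}$ ranges over an interval of length at most one. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,
$$\sum_t(\bar G_{t,e}-G_{t,e})\le\sqrt{T\log(n/\delta)/2}\qquad\text{for all }e.$$
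Summing (7) proves (b), because $2(\sqrt2+1/\sqrt2)<5$.

For (a), fix $e$ attaining the BME, and take expectations in (6) and (7). The query $q_t$ is independent of the map $\hat p_t$, so the left side of (7) has mean $\mathbb E\,d(\hat p_t,p_0)$. Convexity of $d$ and $2\sqrt2<3$ finish the proof. ∎

**Lemma 5.** *Suppose nonzero vectors $x_e$, a probability vector $w$, a set $Z\subseteq X$ and $\Gamma\ge1$ satisfy*
$$\sum_ew_e\|z-x_e\|\ge\Gamma\sum_ew_e\|x_e\|\qquad\text{for all }z\in Z.$$
*Let $p_*$ be the uniform law on $O$, and let $0\le c'<1+\Gamma$. There are $\zeta,\kappa>0$ such that the following holds for the library $p_e\equiv p_*+\zeta x_e$. If $\mu$ is uniform and $|Q|\ge T^2/\kappa$, then every predictor with values in $(p_*+\zeta Z)\cap\Delta(O)$ has an environment with $\mathbb E\,d(\hat p,p_0)\ge c'\cdot\mathrm{BME}+\kappa$.*

*Proof.* Choose $\theta\in(0,\frac12)$ with $L:=1+(1-2\theta)\Gamma>c'$. Draw $J\sim w$ and, independently, one Bernoulli$(\theta)$ variable $B_q$ for each query. Set
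$$p_0(q)=p_*+\zeta(1-B_q/\theta)\,x_J.$$
For small $\zeta$, these and the $p_e$ are distributions. With $D=\zeta\sum_ew_e\|x_e\|$, we have $\mathbb E\,\mathrm{BME}\le\mathbb E\,d(p_J,p_0)=D$.

Let $q$ be an independent test query. The queries $q_1,\dots,q_T,q$ are distinct except with probability at most $T^2/|Q|$. Given distinct queries and $(J,B_q)$, the context outcomes are independent with law $p_*$. So the law of $(C_T,q,J,B_q)$ is within total variation $T^2/|Q|$ of a law under which $(q,J,B_q)$ has the same marginal and is independent of $C_T$.

Under the latter law, condition on the prediction $\hat p(q)=p_*+\zeta z$, which is independent of $(J,B_q)$. Its expected error is
$$\zeta\sum_ew_e\Big[(1-\theta)\|z-x_e\|+\theta\|z-x_e+x_e/\theta\|\Big]\ge\zeta\sum_ew_e\Big[(1-2\theta)\|z-x_e\|+\|x_e\|\Big]\ge LD.$$
Errors are at most one. Under the true law, therefore,
$$\mathbb E[d(\hat p,p_0)-c'\cdot\mathrm{BME}]\ge(L-c')D-T^2/|Q|.$$
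Take $\kappa=(L-c')D/2$, and fix a realization of $p_0$ for which the left side is at least its average. ∎

**Proof of (c).** If $c'<2$, apply Lemma 5 with $x_2=-x_1$, equal weights, $Z=X$ and $\Gamma=1$. This covers all predictors.

If $2\le c'<1+\gamma$, Lemma 6 below supplies a $\rho$-certificate with at most $n$ triples and $2+\rho>c'$. By (4), Lemma 5 applies with $\Gamma=1+\rho$ and $Z=\{f=1\}$. This set contains every affine combination of the $x_e$. In both cases, repeat members of the library to bring its size to $n$. ∎

Predicting $r$ itself replaces $\gamma$ by $1$ in (7). With the first case of (c), this shows that unrestricted predictors have optimal coefficient $2$.

## B Proof of Theorem 3

### B.1 Reduction to Certificates

The first two lemmas hold in every finite-dimensional normed space.

**Lemma 6.** *Suppose the min-max in (2) equals $1+\rho>1$ for some $x_1,\dots,x_n$. Then there is a $\rho$-certificate with at most $\min(n,\dim X)$ triples, in which every $u_e$ is an extreme point of the unit ball.*

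*Proof.* The maximum in (2) equals the maximum of $\sum_e\psi_e(x_e-z)$ over the compact convex set $\sum_e\|\psi_e\|_*\|x_e\|\le1$. By the minimax theorem, a single $\psi$ gives value at least $1+\rho$ for all $z$ in the hull.

Write $\psi_e=w_e\varphi_e$ and $x_e=r_eu_e$ with unit $\varphi_e$ and $u_e$, and discard indices with $w_e=0$. Define $f$ and $g_e$ as in (3), and put $d_e=1+\rho-\varphi_e(u_e)>0$. Taking $z=x_j$ and using $\sum_e w_er_e\le1$, we obtain
$$a:=\min_jf(x_j)\ge1+\rho-\sum_ew_er_e\varphi_e(u_e)\ge\sum_ew_er_ed_e>0.$$
Since $r_eg_e\ge a$, we have $g_e>0$ and $\sum_e w_ed_e/g_e\le1$. This is (3).

Next, keep $f$ fixed and minimize $\sum_e w_ed_e/g_e$ over $w\ge0$ subject to $-\sum_e w_e\varphi_e=f$. A basic optimal solution of this linear program has at most $\dim X$ nonzero entries.

Finally, the functional $f+(g_e/d_e)\varphi_e$ takes the value $(1+\rho)g_e/d_e$ at $u_e$. It is at least as large at some extreme point $u$, which means
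$$f(u)\ge\frac{g_e}{d_e}\,(1+\rho-\varphi_e(u))>0.$$
Replacing $u_e$ by $u$ therefore preserves (3). ∎

For a certificate, put
$$\varepsilon_e=1-\varphi_e(u_e)\in[0,2],\qquad M_{ej}=-\varphi_j(u_e)\le1,\qquad h_e=-w_e+\sum_{j\ne e}w_jM_{ej}.$$
Then $g_e=h_e+w_e\varepsilon_e$. We use the following *cancellation rule*: if $a>0$, $\tau\ge0$ and $a+\tau\le b+\tau$, then $b>0$ and $a/b\le(a+\tau)/(b+\tau)$.

**Lemma 7.** *Every $\rho$-certificate satisfies $h_e>0$ and $\rho\sum_ew_e/h_e\le1$. If it has at most $n$ triples and $\sum_e w_e=1$, then $\rho\le\sum_ew_eh_e\le1-2/n$.*

*Proof.* The terms of the sum in (3) are $(\rho w_e+w_e\varepsilon_e)/(h_e+w_e\varepsilon_e)$, and each is at most one. Cancellation gives the first claim. The second follows from Cauchy–Schwarz and $h_e\le1-2w_e$. ∎

This recovers Bohnenblust's bound. With Lemma 6, it settles the cases $n=2$, $k\le3$, and $n=3$ with $k\ge6$. From now on $X=X_k$, each $u_e$ is an edge, and each $\varphi_e$ lies in $[-\frac12,\frac12]^k$.

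### B.2 Three Edges

By Lemmas 6 and 7, certificates with exactly three edges cover both $k=4$ and $(n,k)=(3,5)$.

**Two edges share a tail or a head.** We show that $\rho\le1/7$. After relabeling, and negating all $u_e$ and $\varphi_e$ if necessary, assume $u_1$ and $u_3$ have the same tail $i$. For $e=1,3$, put $\eta_e=w_e(\frac12-\varphi_e(i))$, so that $0\le\eta_e\le\min(w_e,w_e\varepsilon_e)$. Let $\eta=\eta_1+\eta_3$.

We have $w_3M_{13}\le\eta_3$ and $w_1M_{31}\le\eta_1$. In (3), cancel $w_e\varepsilon_e-\eta_e$ for $e=1,3$, and cancel $w_2\varepsilon_2$. This yields
$$\frac{\rho w_1+\eta_1}{y_1}+\frac{\rho w_2}{y_2}+\frac{\rho w_3+\eta_3}{y_3}\le1,$$
where
$$y_1=w_2-w_1+\eta,\qquad y_2=w_1+w_3-w_2,\qquad y_3=w_2-w_3+\eta$$
are positive. By symmetry and scaling, assume $(y_1,y_2,y_3)=(1,x,y)$ with $y\le1$. Then
$$w=(x+y-\eta,\ \ 1+x+y-2\eta,\ \ 1+x-\eta).$$

Suppose $\rho>1/7$. Then $\sum_e w_e/y_e+7\eta<7$, which rearranges to
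$$(1+x+y)\Big(1+\frac1x+\frac1y\Big)-9<\eta\Big(\frac2x+\frac1y-6\Big).$$
The left side is nonnegative, so the last bracket is positive. Also, $\eta\le w_1+w_3$ gives $3\eta\le1+2x+y$. Substituting this bound and expanding, we get
$$\Big(15x+\frac1x\Big)+\Big(9y+\frac2y\Big)+\Big(\frac xy+\frac yx\Big)<17.$$
The left side is at least $2\sqrt{15}+2\sqrt{18}+2>17$, a contradiction.

Since $1/7<1/\sigma$, we may now assume that no tail and no head is shared.

**Four outcomes.** The vector $f$ strictly decreases along each edge, so there is no directed cycle. The edges form vertex-disjoint directed paths, and three edges on four vertices must form a single path $u_1,u_2,u_3$.

Both $u_1+u_2$ and $u_2+u_3$ are edges, so $M_{13}+M_{23}\le1$ and $M_{21}+M_{31}\le1$. Hence there are $s,t\in[0,1]$ with
$$M_{13}\le t,\quad M_{23}\le1-t,\quad M_{31}\le s,\quad M_{21}\le1-s.$$
With $\sum_e w_e=1$, Lemma 7 gives
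$$\rho\le-\sum_ew_e^2+(2-s)w_1w_2+(2-t)w_2w_3+(s+t)w_1w_3.$$
This is affine in $(s,t)$, so we check the four corners. At $(0,0)$, with $v=w_1+w_3$, it is at most $-1+4v-\frac72v^2\le\frac17$. At each other corner it equals $-(w_i-w_j)^2+w_l(1-2w_l)\le\frac18$ for some ordering $(i,j,l)$ of the indices. Thus $\rho\le1/7$.

**Five outcomes.** Two of the three edges meet, so we may assume that the head of $u_1$ is the tail of $u_2$. As above, $M_{13}\le t$ and $M_{23}\le1-t$ for some $t\in[0,1]$.

Scale so that $w_3=1$, and put $s=w_1+w_2$ and $y=w_2-w_1+t$. Then $h_1\le y$, $h_2\le1-y$ and $h_3\le s-1$. By Lemma 7, we have $0<y<1$, $s>1$ and
$$\frac1\rho\ge\frac{s-y+t}{2y}+\frac{s+y-t}{2(1-y)}+\frac1{s-1}=(1-t)F(s,y)+tF(s,1-y)\ge\sigma.$$

### B.3 Four or More Environments

It remains to treat $n\ge4$ and $k\ge5$. Each claimed bound on $\rho$ is at least $1/4$, so assume $\rho\ge1/4$. Normalize $\sum_e w_e=1$.

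Let $\mathrm{out}_l$ and $\mathrm{in}_l$ be the total weights of the edges leaving and entering vertex $l$. Put
$$s_l=|\mathrm{out}_l-\mathrm{in}_l|,\qquad m_l=\min(\mathrm{out}_l,\mathrm{in}_l),\qquad m=\sum_lm_l\in[0,1].$$
Then $\sum_ls_l=2(1-m)$. Call $\nu\in[0,1]^k$ *balanced* if $\sum_l\nu_ls_l=1-m$.

**Lemma 8.** *Let $\nu$ be balanced. Suppose $B>0$, $\sum_l\nu_l^2\le B$, and $0\le\nu_0\le\nu_l\le B/2$ for all $l$. Then*
$$1-\rho\ge m-\frac{m^2}4+\frac{(1-m+\nu_0m/2)^2}{B}.\tag{8}$$

*Proof.* We estimate $\bar g=\sum_ew_eg_e$ from both sides. Define
$$\eta_l=\sum_{e\text{ leaving }l}w_e\big(\tfrac12-\varphi_e(l)\big)+\sum_{e\text{ entering }l}w_e\big(\tfrac12+\varphi_e(l)\big)\ge0,$$
and let $\tau=\frac12\sum_l\eta_l=\frac12\sum_ew_e\varepsilon_e\in[0,1]$.

The definition of $f$ gives $f_l\le\frac12-\mathrm{out}_l+\eta_l$ and $-f_l\le\frac12-\mathrm{in}_l+\eta_l$. Hence
$$\bar g=\sum_lf_l(\mathrm{out}_l-\mathrm{in}_l)\le\sum_ls_l\big(\tfrac12-s_l-m_l+\eta_l\big).$$

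In the other direction, Cauchy–Schwarz, (3) and concavity of the square root give
$$\begin{aligned}\bar g&\ge\Big(\sum_ew_e\sqrt{\rho+\varepsilon_e}\Big)^2\ge\big((1-\tau)\sqrt\rho+\tau\sqrt{\rho+2}\big)^2\\&=\rho+2\tau^2+2\tau(1-\tau)\big(\sqrt{\rho^2+2\rho}-\rho\big).\end{aligned}$$
The last bracket is at least $\frac12$, because $\rho\ge\frac14$. Therefore
$$\bar g\ge\rho+\tau+\tau^2\ge\rho+\sum_l(\eta_l/2+\eta_l^2/4).$$

Combining the two estimates gives
$$1-\rho\ge m+\sum_l\Big[m_ls_l+(s_l-\eta_l/2)^2+\eta_l/2\Big].$$
For every real $y\le\frac12$,
$$(s_l-\eta_l/2)^2+\eta_l/2\ge2y(s_l-\eta_l/2)-y^2+\eta_l/2\ge2ys_l-y^2.$$
Put $t=(1-m+\nu_0m/2)/B\in[0,1/B]$, and use $y=t\nu_l-m_l/2\le\frac12$ at vertex $l$. We obtain
$$\begin{aligned}1-\rho&\ge m+2t(1-m)-\sum_l(t\nu_l-m_l/2)^2\\&\ge m+2t(1-m)-t^2B+t\nu_0m-m^2/4.\end{aligned}$$
This is (8). ∎

**Five and six outcomes.** The vector $\nu\equiv\frac12$ is balanced. Use it with $B=k/4$ and $\nu_0=\frac12$.

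- For $k=5$, (8) gives $1-\rho\ge\frac45-\frac15m(1-m)\ge\frac34$.
- For $k=6$, it gives $1-\rho\ge\frac23+\frac18m^2\ge\frac23$.

These are the required bounds.

**Balanced vectors from components.** Let $k\ge7$ and $\beta=\beta(n,k)$. We must show that $1-\rho\ge1/\beta$.

Consider the connected components of the underlying undirected graph, including isolated vertices. Split each into the sides $\{\mathrm{out}_l\ge\mathrm{in}_l\}$ and $\{\mathrm{out}_l<\mathrm{in}_l\}$. The two sides have the same total $s_l$. So $\nu$ is balanced whenever, in each component, it takes a value $\alpha\in[0,1]$ on one side and $1-\alpha$ on the other.

Let the sides have sizes $a\ge b\ge0$. The *standard choice* puts $b/(a+b)$ on the side of size $a$, and $a/(a+b)$ on the other. It satisfies
$$\sum_l\nu_l^2=\sum_{\text{components}}\frac{ab}{a+b}\le\beta.\tag{9}$$
To see this, note that a component with $v$ vertices has at least $v-1$ edges and contributes at most $\min\{(v-1)/2,\ v/4\}$. This proves (9) when $k\ge2n$ or $k$ is even.

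If $k<2n$ is odd, let $v$ be the smallest odd component size. The sum is at most $(k-1/v)/4$. Either $v=1$, or every component has at least two vertices. In the latter case $v\le k-2(k-n-1)$, because there are at least $k-n$ components. In both cases $v\le\ell$, which proves (9).

**Eight or more outcomes.** Here $\beta\ge2$. Use the standard choice with $B=\beta$ and $\nu_0=0$. Since $m\ge m^2$,
$$1-\rho\ge\frac1\beta+m\Big(1-\frac2\beta\Big)+m^2\Big(\frac1\beta-\frac14\Big)\ge\frac1\beta+m^2\Big(\frac34-\frac1\beta\Big)\ge\frac1\beta.$$

**Seven outcomes.** Here $\beta\in\{5/3,\ 17/10,\ 12/7\}$. If every component has $a\le2b$, the standard choice lies in $[\frac13,\frac23]^7$. With $B=\beta$ and $\nu_0=\frac13$,
$$1-\rho\ge\frac1\beta+m\Big(1-\frac5{3\beta}\Big)+m^2\Big(\frac{25}{36\beta}-\frac14\Big)\ge\frac1\beta.$$

Otherwise some component has $a\ge2b+1$. Start from $\nu\equiv\frac12$ and change it on that component only.

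- If $b=0$, set it to zero there. This lowers $\sum_l\nu_l^2$ by $a/4\ge\frac14$.
- If $b\ge1$, use $\frac14$ on the larger side and $\frac34$ on the smaller. This lowers the sum by $(3a-5b)/16\ge\frac14$.

We may thus take $B=\frac32$ and $\nu_0=0$, which gives
$$1-\rho\ge\frac23-\frac m3+\frac{5m^2}{12}\ge\frac35\ge\frac1\beta.$$
Together with Section 4, this proves $\gamma_n(X_k)=c(n,k)-1$.

### B.4 Projection Constants

Let $k\ge4$ and $\gamma=\gamma_{k-1}(X_k)=\sup_n\gamma_n(X_k)$. The projections onto a hyperplane $\ker f$ are the maps $Px=x-f(x)z$ with $f(z)=1$. If $f$ comes from a $\rho$-certificate, then (4) gives $\|P\|\ge1+\rho$. Section 4 supplies a certificate with $1+\rho=\gamma$.

Conversely, given $f\ne0$, apply (2) to the points $u/f(u)$, where $u$ ranges over the edges with $f(u)>0$. The resulting $z$ has $f(z)=1$, and $\|Pu\|\le\gamma$ on these edges. The same bound holds on their negatives, and $P$ fixes the remaining edges. Hence $\|P\|\le\gamma$. ∎

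## C Additional Results

**Proof of Corollary 4.** Any mixture of laws on $O^H$ can be generated stepwise by updating its weights with Bayes' rule. Theorem 1, applied to $k^H$ outcomes, gives the upper bound.

Put $j=\min(n,k^H/2)$. If $j=2$, use the lower bound for unrestricted predictors. Otherwise, let $U$ be the set of sequences whose first observation lies in a fixed half of $O$. Choose $j$ vertex-disjoint edges from $U$ to its complement, each of weight $1/j$.

Define $\varphi_e$ on the endpoints of these edges as in Section 4.2. On the other sequences, let it be $-(\frac12-\frac1j)$ inside $U$ and $\frac12-\frac1j$ outside $U$. This is a certificate with
$$\rho=1-2/j,\qquad f=(1-2/j)(\mathbf 1_U-\tfrac12).$$
All members of the corresponding library give $U$ the same probability. So does every stepwise recognizer, because $U$ depends only on the first observation. Lemma 5 applies with $Z=\{f=1\}$ and gives the lower bound $3-2/j$. ∎

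**Query-blind recognizers.** Aamand et al. (2026b) show that $O(\epsilon^{-2}\log(n/\delta))$ samples from an unknown law suffice to find, with probability $1-\delta$, a mixture of $n$ given laws whose total-variation error is at most $3-2/n$ times the best error, plus $\epsilon$. Applying this to the joint laws of $(q,o)$ shows that $3-2/n$ is achievable.

The lower bound of Aamand et al. (2026a) adapts to every $k\ge2$. Let $\mu$ be uniform, divide $Q$ into $n$ equal blocks, and put $v=\zeta(\delta_1-\delta_2)$. Let $p_e$ equal $p_*+v$ on block $e$ and $p_*$ elsewhere. Draw $J$ uniformly. Obtain $p_0$ from $p_J$ by subtracting $v/\theta$ at each query of block $J$ independently with probability $\theta$, where $\zeta$ is small enough for this to give distributions. Then $\mathbb E\,\mathrm{BME}\le\zeta/n$.

As in Lemma 5, we may treat the context as independent of $J$, the test query and its spike, at a cost of $T^2/|Q|$. Query-blind weights $\pi$ then have expected error
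$$\frac\zeta n\Big[1+(2-2\theta)\,\mathbb E(1-\pi_J)\Big]=\frac\zeta n\Big[1+(2-2\theta)\Big(1-\frac1n\Big)\Big].$$
Letting $|Q|\to\infty$, then $T\to\infty$, and finally $\theta\to0$ shows that no coefficient below $3-2/n$ is achievable. ∎
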